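\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bX{\mathbb X}\def\bY{\mathbb Y}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\dX{d_{\bX}}\def\dY{d_{\bY}}
\def\cW{\mathcal W}\def\cD{\mathcal D}\def\cL{\mathcal L}\def\cC{\mathcal C}
\def\Or{\mathsf O}\def\eps{\varepsilon}

\title{Learning conditional distributions as fast as\\ with oracle neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation, in $1$-Wasserstein distance, of a Lipschitz conditional
distribution $x\mapsto P_x$ from $M$ samples in $[0,1]^{\dX}\times[0,1]^{\dY}$.
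For $\dY\ge3$, nearest neighbors converge at the rate $M^{-1/(\dX+\dY)}$, which is
optimal in the worst case. Under the same assumptions, we construct an estimator
that competes at every $x$ with an oracle that knows all the distances between
conditional laws and pools the data accordingly. The additional error is
$M^{-1/(\dX+2)}$, up to a logarithmic factor. The bound recovers the known rates,
and a version of it holds for all $x$ simultaneously. When the conditional laws
form a family of dimension $s$ and $\dY\ge3$, we prove that the minimax rate is exactly
$M^{-1/(s+\dY)}+((\ln M)^{1-2/\dY}/M)^{1/(\dX+2)}$, and that it is attained without
knowing $s$. We also find the exact rates for $\dY=1,2$, for H\"older kernels and
for the worst query point. The estimator is not computationally efficient.
\end{abstract}

\section{Introduction}
On a continuous feature space no feature is observed twice, so a conditional
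distribution has to be learned by pooling observations. The usual rule pools those
whose features lie near the query point. An example shows how much this rule can waste.

Let $X$ and $Z$ be independent and uniform on $[0,1]^{\dX}$ and $[0,1]^{\dY}$, with
$\dY\ge3$. Write $X^{(1)}$ for the first coordinate of $X$, and let $P_x$ be the law of
\[
Y=\tfrac12X^{(1)}(1,\dots,1)+\tfrac12Z
\]
given $X=x$. From $M$ samples, estimate $P_0$ by the empirical measure of the targets
of the $k$ features nearest to $0$. This measure has $k$ atoms and $P_0$ has a bounded
density, so their $1$-Wasserstein distance $\cW$ is at least of order $k^{-1/\dY}$.
The mean of the estimate also has a bias of order $(k/M)^{1/\dX}$. For every $k$, the
expected error is therefore at least of order $M^{-1/(\dX+\dY)}$. Someone who knew which
laws are close to $P_0$ would pool a whole slab $\{X^{(1)}\le\eps\}$, and would obtain
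$M^{-1/(1+\dY)}$.

B\'en\'ezet, Cheng and Jaimungal \cite[Theorems 7 and 10]{BCJ} proved that the $r$-box and
$k$-nearest-neighbor estimators of any Lipschitz kernel satisfy
\begin{equation}\label{eq:BCJ}
\sup_x\bE\,\cW(P_x,\widehat P_x)\lesssim
\begin{cases}
M^{-1/(\dX+2)},&\dY=1,\\
M^{-1/(\dX+2)}\ln M,&\dY=2,\\
M^{-1/(\dX+\dY)},&\dY\ge3,
\end{cases}
\end{equation}
provided the law $\xi$ of $X$ dominates a multiple of the Lebesgue measure. Park, Moon and
Kim \cite{PMK} have since shown that these exponents are optimal in the worst case. What
can still be improved is the dependence on the kernel, and \cite[Section 6]{BCJ} asks for
a data-driven method that benefits from a low-dimensional dependence of $P_x$ on $x$.
In the example one could search over slabs. In general, the features whose laws are close
to $P_x$ form a set with no prescribed shape and possibly many components. We show that
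the benefit of pooling over this set can be had without locating it.

\subsection{Main contributions}
Let $R_x(m)$ be the expected $\cW$-error of the empirical measure of $m$ independent draws
from $P_x$, and let $U_\eps(x):=\{z:\cW(P_x,P_z)\le\eps\}$. An oracle that pools the data
over the best of these sets has the error bound
\begin{equation}\label{eq:oracle}
\Or_M(x):=\inf_{\eps>0}\Big\{\eps+R_x\big(M\xi(U_\eps(x))\big)\Big\}.
\end{equation}
Our main result is Theorem \ref{thm:main}. Under exactly the assumptions of \cite{BCJ},
it gives an estimator such that
\begin{equation}\label{eq:intro}
\bE\,\cW(P_x,\widehat P_x)\lesssim\Or_M(x)+\Big(\frac{\kappa_M}{M}\Big)^{\frac1{\dX+2}}
\quad\text{for every }x,
\end{equation}
where $\kappa_M$ is of order $1$, $\ln\ln M$ and $(\ln M)^{1-2/\dY}$ for $\dY=1$, $\dY=2$
and $\dY\ge3$. Since $U_\eps(x)$ contains a ball of radius proportional to $\eps$, the
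right-hand side is never of larger order than \eqref{eq:BCJ}. With $\ln M$ in place of
$\kappa_M$, the bound holds with high probability for all $x$ at once, and needs no tuning.

The last term in \eqref{eq:intro} is optimal, including its logarithm. Suppose that
$\xi(U_\eps(x))\gtrsim\eps^s$. This always holds with $s=\dX$, and it holds with $s=1$
in the example. For $1\le s\le\dX$, Theorem \ref{thm:minimax} gives the following exact orders.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
&rate from \cite{PMK}&minimax rate in dimension $s$\\\hline
$\dY=1$&$M^{-\frac1{\dX+2}}$&$M^{-\frac1{\dX+2}}$\\
$\dY=2$&$(\frac{\ln M}M)^{\frac1{\dX+2}}$&
$(\frac{\ln M}M)^{\frac1{s+2}}+(\frac{\ln\ln M}M)^{\frac1{\dX+2}}$\\
$\dY\ge3$&$M^{-\frac1{\dX+\dY}}$&
$M^{-\frac1{s+\dY}}+\big(\frac{(\ln M)^{1-2/\dY}}M\big)^{\frac1{\dX+2}}$
\end{tabular}
\end{center}
For $\dY\ge3$, the dimension $\dX+\dY$ is thus replaced by $\max(s+\dY,\dX+2)$.
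In the example with $\dX=\dY=10$, the exponent improves from $1/20$ to $1/12$.

The estimator starts from exponentially many candidate laws, one for each union of small
blocks of data. The neighbors of $x$ are too few to choose among them. However, each
independent block whose law is near $P_x$ supplies about $\ln M$ bits of evidence, and
a union of $q$ blocks is described by about $q\ln M$ bits. A sequential reweighting
collects this evidence without knowing which blocks supply it. It leaves a dictionary
of polynomial size, from which the neighbors of $x$ are able to choose.

\subsection{Related works}
We review the known rates first, and then the sources of our tools.

\subsubsection{Estimating conditional distributions in Wasserstein distance}
Dombry, Modeste and Pic \cite{DMP} obtained the minimax rate for scalar targets. Besides
\cite{BCJ}, the closest work is \cite{PMK}. It determines the minimax integrated risk
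for H\"older kernels in all dimensions and for arbitrary $\xi$, including the logarithm
at $\dY=2$. The integrated rate in the case $s=\dX$ of the table is due to them. They also
treat smooth target densities and higher Wasserstein orders, which we do not consider.
Tang and Yang \cite{TY} give minimax rates, up to logarithms, for smooth densities when
features and targets lie on manifolds. In these works the dimension attached to the
features is that of their support, and not that of the family $\{P_x\}$.

Dimension reduction for conditional laws has been studied for other losses, through linear
indices \cite{HY} or subsets of coordinates \cite{Efr}. Baraud and Birg\'e \cite{BB} treat
composite functions by model selection, with global risk bounds. By contrast,
\eqref{eq:intro} is pointwise and involves no model for the reduction.

\subsubsection{Selection by tests and list decoding}
Our pairwise comparisons and final selection are the Wasserstein forms of Scheff\'e's test
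and Yatracos' minimum distance estimate; see \cite{DL,Bar21}. Baraud \cite{Bar24} builds
posterior distributions from such tests. Following the weight of one good candidate is the
classical argument for multiplicative weights \cite{LW}. Learning a short list from mostly
irrelevant data, and then choosing from it with a few trusted samples, is the scheme of
list-decodable learning \cite{CSV}; see \cite{QV,DJKS} for untrusted batches. Our main new
step is Lemma \ref{lem:dict}, in which the list needs only as many relevant samples as the
oracle does, up to a constant. Fourier smoothing and Lipschitz truncation are borrowed
from the study of optimal matching \cite{AST,BL}, and the choice of $k$ from data is
Lepski's method \cite{Lep}.

\subsection{Organization of the paper}
Section \ref{sec:results} defines the estimator, states the results and comments on them.
Section \ref{sec:proofs} contains the proofs. Section \ref{sec:weak} lists limitations.

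\section*{Notations and terminologies}
\begin{itemize}
\item[$\circ$] The cubes $\bX=[0,1]^{\dX}$ and $\bY=[0,1]^{\dY}$ carry the sup-norm
$\|\cdot\|$, so $\cW\le1$. Balls $B(x,r)$ are closed and relative to $\bX$. The Euclidean
norm is $|\cdot|$, and $\lambda$ is the Lebesgue measure.
\item[$\circ$] We write $\mu f=\int f\,d\mu$. By duality, $\cW(\mu,\mu')$ is the maximum of
$(\mu-\mu')f$ over $1$-Lipschitz $f$.
\item[$\circ$] The constants $c,C>0$ depend only on $\dY$ and may change from line to line.
The constants in $\lesssim$ and in its two-sided form $\sim$ may also depend on the fixed
parameters of the assumptions, but not on $M$, $x$, $\xi$ or $P$.
\end{itemize}

\section{Theoretical results}\label{sec:results}
After the setup, we state the oracle inequalities in Section \ref{sec:est} and the minimax
rates in Section \ref{sec:mm}.

\subsection{Setup}
Let $P$ be a probability kernel from $\bX$ to $\bY$. We observe
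$\cD=\{(X_m,Y_m)\}_{m=1}^M$, with $M\ge40$.

\begin{hyp}\label{hyp:holder}
For some $L>0$ and $\alpha\in(0,1]$, we have $\cW(P_x,P_{x'})\le L\|x-x'\|^\alpha$ for all
$x,x'\in\bX$.
\end{hyp}

\begin{hyp}\label{hyp:data}
(i) The observations are i.i.d.\ with law $\xi(dx)P_x(dy)$.
(ii) We have $\xi\ge\underline c\,\lambda$ for some $\underline c\in(0,1]$.
\end{hyp}

The setting of \cite{BCJ} is $\alpha=1$. In \eqref{eq:oracle} and below, $R_x(u)$ means
$R_x(\lceil u\rceil\vee1)$ for real $u\ge0$. Put $D:=\dX/\alpha$ and $\bar d:=\dY\vee2$.
For $p\ge1$, define
\[
\kappa(p):=\begin{cases}1,&\dY=1,\\ \ln(ep),&\dY=2,\\ p^{1-2/\dY},&\dY\ge3,\end{cases}
\qquad\kappa_M:=\kappa(\ln M),\qquad
\gamma_M:=\begin{cases}\ln M,&\dY=2,\\1,&\dY\ne2.\end{cases}
\]
Note that $1\le\kappa(p)\le p$ and $\kappa(8p)\le8\kappa(p)$.

\subsection{Results on the dictionary estimator}\label{sec:est}

\begin{definition}\label{def:est}
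Fix an integer $1\le k\le M/40$. Put $n=\lfloor M/3\rfloor$, $N=\lfloor n/k\rfloor$ and
$\delta=M^{-8}$. Let $\cD^1,\cD^2,\cD^3$ be three consecutive subsamples of size $n$.
The \emph{dictionary estimator} $\widehat P^k$ is built as follows.
\begin{enumerate}
\item \emph{Blocks.} In each of $\cD^1$ and $\cD^2$, repeatedly remove the $k$ remaining
observations whose features have the smallest diameter. This gives $N$ blocks in each.

\item \emph{Candidates.} A candidate is a nonempty set $T\subseteq\{1,\dots,N\}$. Let
$\mu_T$ be the empirical measure of the targets in the blocks of $\cD^1$ indexed by $T$.
Choose $1$-Lipschitz functions $f_{T,S}=-f_{S,T}$ with
$(\mu_T-\mu_S)f_{T,S}=\cW(\mu_T,\mu_S)$.

\item \emph{Reweighting.} Start from the probability vector
$w_0(T)=N^{-1}\binom N{|T|}^{-1}$. For $j=1,\dots,N$, let $\eta_j$ be the empirical measure
of the targets in block $j$ of $\cD^2$. Say that $T$ \emph{beats} $S$ in round $j$ if
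$\eta_jf_{T,S}>\frac12(\mu_T+\mu_S)f_{T,S}$. Set
\[
A_j=\big\{T:\ w_{j-1}\{S:T\text{ does not beat }S\}\le2\delta\big\},\qquad
w_j=\big(1-\tfrac1M\big)w_{j-1}+\tfrac1M\,w_{j-1}(\,\cdot\mid A_j),
\]
with $w_j=w_{j-1}$ if $A_j$ is empty.

\item \emph{Dictionary.} Let $\mathsf B(T,\beta)=\{S:\cW(\mu_S,\mu_T)\le\beta\}$, and let
$\beta_T$ be the least $\beta\ge0$ with $w_N(\mathsf B(T,\beta))\ge\delta/2$. Go through the
candidates in order of nondecreasing $\beta_T$. Keep $T$ if $\mathsf B(T,\beta_T)$ is
disjoint from $\mathsf B(S,\beta_S)$ for all $S$ already kept. Call the resulting set $\cL$.

\item \emph{Selection.} Let $\eta^x$ be the empirical measure of the targets of the $k$
nearest neighbors of $x$ in $\cD^3$. Put $\|\zeta\|_\cL=\max_{S,T\in\cL}|\zeta f_{S,T}|$.
Then $\widehat P^k_x:=\mu_T$, where $T$ minimizes $\|\mu_T-\eta^x\|_\cL$ over $\cL$.
\end{enumerate}
\end{definition}

\begin{remark}
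All ties are broken by the order of the indices. The $f_{T,S}$ can be chosen measurably,
because the $1$-Lipschitz functions vanishing at $0$ form a compact set.
\end{remark}

The following is our main theorem. It is proved in Section \ref{sec:pfmain}.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{hyp:holder} and \ref{hyp:data} hold, and let $1\le k\le M/40$.
\begin{enumerate}
\item[(i)] For every $x\in\bX$,
\[
\bE\,\cW(P_x,\widehat P^k_x)\le
C\bigg(\Or_M(x)+L\Big(\frac k{\underline cM}\Big)^{1/D}+\sqrt{\frac{\kappa_M}k}\bigg).
\]
In particular, for
\begin{equation}\label{eq:k}
k\sim M^{\frac2{D+2}}\kappa_M^{\frac D{D+2}},
\end{equation}
we have $\bE\,\cW(P_x,\widehat P^k_x)\lesssim\Or_M(x)+(\kappa_M/M)^{1/(D+2)}$.
\item[(ii)] With probability at least $1-M^{-2}$, for all $x\in\bX$ simultaneously,
\begin{equation}\label{eq:unif}
\cW(P_x,\widehat P^k_x)\le
C\bigg(\Or_M(x)+L\Big(\frac k{\underline cM}\Big)^{1/D}+\sqrt{\frac{\dX\ln M}k}\bigg).
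\end{equation}
\item[(iii)] There is a choice $\hat k(x)$, depending only on the data and the two
dimensions, such that with probability at least $1-M^{-1}$, for all $x\in\bX$ simultaneously,
\[
\cW\big(P_x,\widehat P^{\hat k(x)}_x\big)\lesssim\Or_M(x)+(\ln M/M)^{1/(D+2)}.
\]
\end{enumerate}
\end{theorem}

Part (i) comes from an inequality that requires neither continuity of $P$ nor a density
for $\xi$. Its proof is in Section \ref{sec:pfgen}.

\begin{theorem}\label{thm:gen}
Suppose Assumption \ref{hyp:data}(i) holds, and let $1\le k\le M/40$. Let
$U\subseteq\bX$ be a Borel set, let $x\in U$, and let $r\ge0$ satisfy
$\xi(B(z,r))\ge40k/M$ for all $z\in U$. Put
\[
b:=\sup_{z\in U}\ \sup_{z'\in B(z,6r)}\cW(P_x,P_{z'}),\qquad
\mathcal E(t):=b+R_x\big(M\xi(U)\big)+\sqrt{\frac{\kappa_M+t}k}.
\]
Then $\bP[\cW(P_x,\widehat P^k_x)>C\mathcal E(t)]\le7e^{-t}$ for all $t\ge0$, and
$\bE\,\cW(P_x,\widehat P^k_x)\le C\mathcal E(0)$.
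\end{theorem}

\subsection{Results on the minimax rate}\label{sec:mm}
Fix $\alpha,L,\underline c$ as above, $c_0\in(0,1]$ and a real number $s\in[1,D]$. Let
$\cC(s)$ be the class of pairs $(\xi,P)$ that satisfy Assumptions \ref{hyp:holder} and
\ref{hyp:data} and
\begin{equation}\label{eq:mass}
\xi(U_\eps(x))\ge c_0\eps^s,\qquad x\in\bX,\ \eps\in(0,1].
\end{equation}
For $s=D$ and $c_0\le\underline c(L\vee1)^{-D}$, condition \eqref{eq:mass} follows from the
two assumptions. Put
\[
\rho_M(s):=(\gamma_M/M)^{1/(s+\bar d)}.
\]

\begin{theorem}\label{thm:minimax}
For all large $M$, with infima over all estimators,
\begin{align}
\inf_{\widehat P}\sup_{\cC(s)}\bE\int_\bX\cW(P_x,\widehat P_x)\,dx
\ \sim\ \inf_{\widehat P}\sup_{\cC(s)}\sup_x\bE\,\cW(P_x,\widehat P_x)
&\ \sim\ \rho_M(s)+\Big(\frac{\kappa_M}M\Big)^{\frac1{D+2}},\label{eq:mm1}\\
\inf_{\widehat P}\sup_{\cC(s)}\bE\sup_x\cW(P_x,\widehat P_x)
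&\ \sim\ \rho_M(s)+\Big(\frac{\ln M}M\Big)^{\frac1{D+2}}.\label{eq:mm2}
\end{align}
The rate \eqref{eq:mm1} is attained by $\widehat P^k$ with $k$ as in \eqref{eq:k}, and
\eqref{eq:mm2} by $\widehat P^{\hat k}$. Neither estimator depends on $s$ or $c_0$.
\end{theorem}

If the error is averaged with respect to $\xi$, both lower bounds on mass can be dropped.

\begin{theorem}\label{thm:free}
Suppose Assumption \ref{hyp:holder} holds with $D>1$, and Assumption \ref{hyp:data}(i) holds
with an arbitrary $\xi$. Suppose that, for every $\eps\in(0,1]$, the family
$\{P_x:x\in\bX\}$ is covered by at most $A\eps^{-s}$ Wasserstein balls of radius $\eps$.
Then, with $k$ as in \eqref{eq:k},
\[
\bE\int_\bX\cW(P_x,\widehat P^k_x)\,\xi(dx)\lesssim\rho_M(s)+(\kappa_M/M)^{1/(D+2)}.
\]
\end{theorem}

The two theorems are proved in Sections \ref{sec:pfmm} and \ref{sec:pffree}.

\subsection{Comments on the convergence rate}

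\textbf{Strength of the oracle.} The bounds of \cite{BCJ} add an approximation error to an
estimation error. For pooling over a Borel set $V$, this sum is
$\xi(V)^{-1}\int_V\cW(P_x,P_z)\xi(dz)+R_x(M\xi(V))$. By Markov's inequality and Lemma
\ref{lem:R}(a), $\Or_M(x)$ is at most twice this sum. This holds for every $V$ of positive
mass, even one chosen with full knowledge of $P$.

\textbf{Low-dimensional dependence.} For an integer $s$, the covering condition of Theorem
\ref{thm:free} holds whenever $P_x=Q_{g(x)}$, where $Q$ is a Lipschitz kernel on $[0,1]^s$
and $g:\bX\to[0,1]^s$. Both $Q$ and $g$ are unknown, and $g$ may be nonlinear.

\textbf{Low-dimensional supports.} Suppose each $P_x$ is carried by a set, possibly varying
with $x$, with covering numbers $\lesssim\eps^{-d'}$ for some $d'>2$. Then
$R_x(m)\lesssim m^{-1/d'}$ by \cite{Dud}, and \eqref{eq:mass} gives
$\Or_M(x)\lesssim M^{-1/(s+d')}$ with no change to the estimator. Likewise, suppose that
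Assumption \ref{hyp:data}(ii) is replaced by $\xi(B(z,r))\gtrsim r^{d''}$ for
$z\in\operatorname{supp}\xi$ and $r\le1$. Theorem \ref{thm:gen}, applied with
$U=U_\eps(x)\cap\operatorname{supp}\xi$, then gives the rate of Theorem \ref{thm:main}(i)
on $\operatorname{supp}\xi$ with $D=d''/\alpha$.

\textbf{Worst query point.} Under the assumptions of \cite{BCJ} alone, \eqref{eq:mm2} shows
that moving $\sup_x$ inside the expectation leaves the minimax rate unchanged when
$\dY\ge2$. When $\dY=1$, it costs a factor $(\ln M)^{1/(\dX+2)}$.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary notations and lemmas}
From now on $d=\dY$. For $j\in\{0,1,2,\dots\}^d$, let $e_j(y)$ be
$\prod_i\cos(\pi j_iy_i)$ normalized in $L^2(\bY)$. These functions form an orthonormal
basis and have zero normal derivative on $\partial\bY$. They satisfy
$-\Delta e_j=\pi^2|j|^2e_j$, $|e_j|^2\le2^d$ and $|\nabla e_j|^2\le2^d\pi^2|j|^2$.
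A $1$-Lipschitz function on $\bY$ has $|\nabla f|\le1$ almost everywhere.

Hoeffding's inequality alone would give the first lemma with $p$ in place of $\kappa(p)$.

\begin{lem}\label{lem:dev}
Let $\eta$ be the empirical measure of $k$ independent points of $\bY$, not necessarily
identically distributed, and let $\zeta=\eta-\bE\eta$. Let $(f_i)$ be finitely many fixed
$1$-Lipschitz functions and $(w_i)$ a fixed probability vector. For $p\ge1$ and $t\ge0$,
\[
\bP\bigg[\Big(\sum_iw_i|\zeta f_i|^p\Big)^{1/p}>C\sqrt{\frac{\kappa(p)+t}k}\bigg]\le e^{-t}.
\]
Moreover, $\bE\,\cW(\eta,\bE\eta)\le C\sqrt{\kappa(k)/k}$.
\end{lem}

\begin{proof}
Put $\theta=p^{-1/\bar d}$, so that $\theta^2p\le\kappa(p)$. Let $f=\sum_jc_je_j$ be
$1$-Lipschitz. Bessel's inequality for the orthonormal fields $\nabla e_j/(\pi|j|)$ gives
$\sum_j\pi^2|j|^2c_j^2\le1$. Extend $f$ to $\mathbb R^d$ by reflections, and set
$f^\theta(y)=\bE f(y+\theta G)$ with $G$ standard Gaussian. Then
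$\|f-f^\theta\|_\infty\le\sqrt d\,\theta$ and
$f^\theta=\sum_jc_je^{-\pi^2\theta^2|j|^2/2}e_j$. By the Cauchy--Schwarz inequality,
\[
|\zeta f^\theta|\le\Sigma:=\Big(\sum_{j\ne0}|j|^{-2}e^{-\theta^2|j|^2}(\zeta e_j)^2\Big)^{1/2},
\qquad
\bE\Sigma^2\le\frac{2^d}k\sum_{j\ne0}|j|^{-2}e^{-\theta^2|j|^2}\le\frac{C\kappa(p)}k.
\]
Indeed, the last sum is at most $C$, $C\ln(e/\theta)$ and $C\theta^{2-d}$ for $d=1$, $d=2$
and $d\ge3$. The variable $\Sigma$ does not depend on $f$.

Hoeffding's inequality gives $(\bE|\zeta(f-f^\theta)|^p)^{1/p}\le C\theta\sqrt{p/k}$. Let
$Z=(\sum_iw_i|\zeta f_i|^p)^{1/p}$. By the inequalities of Minkowski and Jensen,
$\bE Z\le\bE\Sigma+C\theta\sqrt{p/k}\le C\sqrt{\kappa(p)/k}$. Moving one point changes $Z$
by at most $1/k$, so McDiarmid's inequality gives the first claim. For the second, take
$p=k$ in the bound $\cW(\eta,\bE\eta)\le\Sigma+2\sqrt d\,\theta$.
\end{proof}

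\begin{lem}\label{lem:R}
Let $x,x'\in\bX$.
\begin{enumerate}
\item[(a)] $R_x$ is nonincreasing, and $R_x(u/A)\le AR_x(u)$ for $u\ge0$ and integers $A\ge1$.
\item[(b)] If $\eta$ is the empirical measure of $m$ independent points whose laws are within
$\cW$-distance $b$ of $P_x$, then $\bE\,\cW(\eta,P_x)\le b+R_x(m)$.
\item[(c)] $\Or_M(x')\le\Or_M(x)+3\cW(P_x,P_{x'})$.
\item[(d)] $R_x(u)\le C(\gamma_M/u)^{1/\bar d}$ for $0<u\le M$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) An empirical measure is the average of its leave-one-out versions, so $R_x$ is
nonincreasing by convexity. Also, $mR_x(m)$ is the expected dual Lipschitz norm of a sum of
$m$ independent centered measures, so it is nondecreasing by Jensen's inequality. With
$m=\lceil u/A\rceil\vee1$, we get $R_x(m)\le AR_x(Am)\le AR_x(u)$.

(b) Couple each point optimally with a draw from $P_x$, independently across points.

(c) Let $\theta=\cW(P_x,P_{x'})$. Then $U_\eps(x)\subseteq U_{\eps+\theta}(x')$, and
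$R_{x'}\le R_x+2\theta$ by (b). Now use monotonicity.

(d) This follows from the last claim of Lemma \ref{lem:dev}.
\end{proof}

The next lemma holds for all values of the data.

\begin{lem}\label{lem:weights}
Let $T$ be a candidate and $0\le i\le N$. If $T\in A_j$ for at least $m$ rounds $j>i$, then
$w_N(T)\ge\frac23M^{6m}w_i(T)$. In particular, $w_N\ge\frac23w_i$.
\end{lem}

\begin{proof}
Fix a round $j$ and write $w=w_{j-1}$. Since $f_{T,S}=-f_{S,T}$, two candidates cannot beat
each other, and no candidate beats itself. Hence
\[
w(A_j)^2\le2\sum_{T\in A_j}w(T)\,w\{S:T\text{ does not beat }S\}\le4\delta\,w(A_j).
\]
If $T\in A_j$, this gives $w_j(T)\ge w(T)/(4M\delta)\ge M^6w(T)$. In every round,
$w_j(T)\ge(1-1/M)w(T)$. Finally, $(1-1/M)^N\ge1-N/M\ge2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:pfgen}
We first show that the dictionary contains a good approximation of $P_x$.

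\begin{lem}\label{lem:dict}
In the setting of Theorem \ref{thm:gen}, with probability at least $1-5e^{-t}$,
\[
\min_{S\in\cL}\cW(\mu_S,P_x)\le C\mathcal E(t).
\]
\end{lem}

\begin{proof}
As $\cW\le1$, we may assume $t\le k$. Call a block \emph{good} if all its features $z$
satisfy $\cW(P_z,P_x)\le b$.

\emph{Step 1: there are many good blocks.} Let $z_1,\dots,z_I\in U$ be a maximal family with
pairwise distances greater than $2r$. It is finite, since the balls $B(z_i,r)$ are disjoint
and have mass at least $40k/M$. The set $V=\bigcup_iB(z_i,2r)$ contains $U$. As $n\ge M/5$,
we have $\Lambda:=n\xi(V)\ge8kI$. By Chernoff's bound, outside an event of probability
$2e^{-\Lambda/8}\le2e^{-t}$, each of $\cD^1,\cD^2$ has at least $\Lambda/2$ features in $V$.

In either subsample, consider the first moment of the block construction at which no $k$
remaining features have diameter at most $4r$. Each $B(z_i,2r)$ then holds fewer than $k$
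remaining features. Thus at least $\Lambda/2-kI\ge3\Lambda/8$ features in $V$ belong to
blocks of diameter at most $4r$. Such a block lies in some $B(z_i,6r)$, so it is good.
Each subsample therefore has at least $q:=\lceil3\Lambda/(8k)\rceil$ good blocks, and
$qk\ge M\xi(U)/14$.

We now condition on all the features, assuming this event.

\emph{Step 2: there is a good candidate.} Let $T^*$ index the first $q$ good blocks of
$\cD^1$, and put $a=\cW(\mu_{T^*},P_x)$. By Lemma \ref{lem:R}(a),(b) and McDiarmid's
inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:a}
a\le b+14R_x\big(M\xi(U)\big)+\sqrt{t/k}.
\end{equation}

\emph{Step 3: many rounds are accurate.} Put $p=8\ln M$, so that $e^{-p}=\delta$. Let
$\bar\eta_j$ be the mean of $\eta_j$ given the features. Call round $j$ \emph{accurate} if
\[
\Big(\sum_Sw_{j-1}(S)\,\big|(\eta_j-\bar\eta_j)f_{T^*,S}\big|^p\Big)^{1/p}\le\frac\tau e,
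\qquad\tau:=C\sqrt{\frac{\kappa_M+t}k}.
\]
Given the features, $\eta_j$ is independent of $\cD^1$ and $\eta_1,\dots,\eta_{j-1}$, which
determine $w_{j-1}$ and the test functions. By Lemma \ref{lem:dev}, for a suitable $C$,
each round is inaccurate with probability at most $e^{-t}$. By Markov's inequality, with
probability at least $1-2e^{-t}$, at least $q/2$ of the first $q$ good blocks of $\cD^2$
give accurate rounds. Assume this and \eqref{eq:a}.

\emph{Step 4: weight accumulates near $T^*$.} Put $\beta=2(a+b+\tau)$. We claim that
$w_N(\mathsf B(T^*,\beta))\ge\delta/2$. Suppose not. By Lemma \ref{lem:weights},
$w_{j-1}(\mathsf B(T^*,\beta))\le\delta$ for all $j$.

Consider an accurate round $j$ whose block is good, so that $\cW(\bar\eta_j,P_x)\le b$.
By Markov's inequality, the candidates $S$ with $|(\eta_j-\bar\eta_j)f_{T^*,S}|>\tau$ have
$w_{j-1}$-mass at most $\delta$. Any other $S$ outside $\mathsf B(T^*,\beta)$ satisfies
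\[
\Big(\eta_j-\frac{\mu_{T^*}+\mu_S}2\Big)f_{T^*,S}
=(\eta_j-\mu_{T^*})f_{T^*,S}+\frac12\cW(\mu_{T^*},\mu_S)>-(\tau+b+a)+\frac\beta2=0,
\]
and is beaten by $T^*$. Hence $T^*\in A_j$. This happens in at least $q/2$ rounds, and
$w_0(T^*)\ge N^{-1-q}\ge M^{-2q}$. Lemma \ref{lem:weights} then gives
$w_N(T^*)\ge\frac23M^{3q-2q}>1$, a contradiction.

Thus $\beta_{T^*}\le\beta$. By construction, some $S\in\cL$ with $\beta_S\le\beta_{T^*}$ is
such that $\mathsf B(S,\beta_S)$ meets $\mathsf B(T^*,\beta_{T^*})$. For this $S$,
$\cW(\mu_S,P_x)\le2\beta+a\le C\mathcal E(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Again assume $t\le k$. Let $\bar\eta^x$ be the mean of $\eta^x$ given the features. For
$S\in\cL$, the selection rule gives
$\cW(\widehat P^k_x,\mu_S)\le\|\widehat P^k_x-\mu_S\|_\cL\le2\|\mu_S-\eta^x\|_\cL$.
Since $\|\mu-\mu'\|_\cL\le\cW(\mu,\mu')$, we obtain
\begin{equation}\label{eq:select}
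\cW(\widehat P^k_x,P_x)\le3\min_{S\in\cL}\cW(\mu_S,P_x)+2\cW(\bar\eta^x,P_x)
+2\|\eta^x-\bar\eta^x\|_\cL.
\end{equation}
Lemma \ref{lem:dict} bounds the first term. Since $n\xi(B(x,r))\ge8k$, the ball $B(x,r)$
holds at least $k$ features of $\cD^3$ with probability at least $1-e^{-k}$. In that case
$\cW(\bar\eta^x,P_x)\le b$.

The balls kept in the dictionary are disjoint, so $|\cL|\le2M^8$. For $p=8\ln M$, a maximum
of $|\cL|^2$ nonnegative numbers is therefore at most $e^3$ times their $L^p$-mean. As $\cL$
and the test functions are independent of $\cD^3$, Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:third}
\bP\Big[\|\eta^x-\bar\eta^x\|_\cL>C\sqrt{(\kappa_M+t)/k}\ \Big|\
\cD^1,\cD^2,\text{all features}\Big]\le e^{-t}.
\end{equation}
This last bound holds for all $t\ge0$. The three estimates prove the tail bound.
Integrating it, and using $\kappa_M\ge1$, gives the bound in expectation.
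\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
\begin{proof}
Put $r=(40k/(\underline cM))^{1/\dX}$. Every ball of radius $r$ has $\xi$-mass at least
$40k/M$. Indeed, its volume is at least $r^{\dX}$ if $r\le1$, and it equals $\bX$ otherwise.
So Theorem \ref{thm:gen} and Lemma \ref{lem:dict} apply to $U=U_\eps(x)$, with
$b\le\eps+L(6r)^\alpha$. Taking the infimum over $\eps$ proves (i).

For (ii) we may assume $k\ge4\ln M$, since otherwise \eqref{eq:unif} is trivial. Let
$\mathcal N\subset\bX$ be a maximal set with pairwise distances greater than $2r$. It has at
most $M$ points. At each $z\in\mathcal N$, apply Lemma \ref{lem:dict} with $t=4\ln M$ and an
$\eps$ that attains $\Or_M(z)$ within $1/M$, and apply Chernoff's bound to $B(z,r)$.
Outside an event of probability $6M^{-3}$, for all $z\in\mathcal N$, the ball $B(z,r)$ holds
at least $k$ features of $\cD^3$ and
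\[
\min_{S\in\cL}\cW(\mu_S,P_z)\le C\big(\Or_M(z)+Lr^\alpha+\sqrt{\ln M/k}\,\big).
\]
Every $x$ is within $2r$ of $\mathcal N$. By Lemma \ref{lem:R}(c), the last bound extends
to all $x\in\bX$ with a larger $C$. Also $\cW(\bar\eta^x,P_x)\le L(3r)^\alpha$ for all $x$.

It remains to bound the last term of \eqref{eq:select}. The indices of the $k$ nearest
neighbors form a set $\{i:X_i\in B'\}\cup\{i\le i_0:X_i\in B\}$, where $B'$ is an open cube
and $B$ a closed cube. A nonempty trace of a cube on $n$ points is determined by its
bounding box, so there are at most $n^{2\dX}+1\le M^{2\dX}$ traces. Given the features, at
most $M^{4\dX+1}$ index sets therefore occur as $x$ varies. Apply \eqref{eq:third} to each,
with $t=(4\dX+4)\ln M$. The total failure probability is at most $7M^{-3}\le M^{-2}$,
which proves (ii).

For (iii), write the right-hand side of \eqref{eq:unif} as $F_x(k)+G(k)$, where
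$G(k)=C\sqrt{\dX\ln M/k}$ with $C\ge1$, and $F_x$ is nondecreasing. Let $\hat k(x)$ be the
largest $k\le M/40$ such that $\cW(\widehat P^k_x,\widehat P^{k'}_x)\le4G(k')$ for all
$k'\le k$. With probability at least $1-M^{-1}$, \eqref{eq:unif} holds for all $k$ and $x$.
We claim that the error at $x$ is then at most $9\min_k(F_x(k)+G(k))$.

This is trivial if $F_x(1)>G(1)\ge1$. Otherwise, let $k^*$ be the largest $k\le M/40$ with
$F_x(k)\le G(k)$. The triangle inequality gives $\hat k(x)\ge k^*$, so the error is at most
$4G(k^*)+2G(k^*)$. For $k\le k^*$ we have $G(k)\ge G(k^*)$. For $k>k^*$ we have
$F_x(k)>G(k^*+1)\ge G(k^*)/\sqrt2$. This proves the claim, and
$k\sim M^{2/(D+2)}(\ln M)^{D/(D+2)}$ gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:pfmm}
For a mean-zero function $g$ on $\bY$, let $\|g\|_*$ be the supremum of $\int fg$ over
$1$-Lipschitz $f$. The lower bounds use two families of perturbations. The first combines
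many scales, as does the wavelet family of \cite[Section 4]{PMK}.

\begin{lem}\label{lem:family}
Let $\ell\ge1$ be an integer and $J=\ell^d$. In each of the two cases
\[
\text{(a)}\quad\Gamma\sim\sqrt{\kappa(J)},\ \ H\sim J,
\qquad\qquad\text{(b)}\quad\Gamma=J^{1/2-1/d},\ \ H\sim J^{1/2},
\]
there are $J$ orthonormal mean-zero functions $\varphi_j$ on $\bY$ with the following
properties. For $\sigma\in\{\pm1\}^J$, the function $g_\sigma=\sum_j\sigma_j\varphi_j$
satisfies $\|g_\sigma\|_\infty\le H$ and $\|g_\sigma\|_*\le\Gamma$. If $\sigma$ and $\sigma'$
are each uniform on $\{\pm1\}^J$, and $\bP[\sigma_j\ne\sigma'_j]\ge1/4$ for all $j$, then
$\bE\|g_\sigma-g_{\sigma'}\|_*\ge c\Gamma$.
\end{lem}

\begin{proof}
Write $g=g_\sigma-g_{\sigma'}$.

(a) Take $\varphi_j=e_j$ for $j\in\{1,\dots,\ell\}^d$, and
$\Gamma^2=\sum_j(\pi|j|)^{-2}\sim\kappa(J)$. Let $u_\sigma=\sum_j\sigma_j(\pi|j|)^{-2}e_j$.
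For Lipschitz $f$ we have $\int fg_\sigma=\int\nabla f\cdot\nabla u_\sigma$, and
$\int|\nabla u_\sigma|^2=\Gamma^2$. Hence $\|g_\sigma\|_*\le\Gamma$.

Put $u=u_\sigma-u_{\sigma'}$ and $F=\int|\nabla u|^4$. By orthogonality,
$\bE\int|\nabla u|^2\ge\Gamma^2$. The inequality
$\bE|\sum_j\sigma_jv_j|^4\le3(\sum_j|v_j|^2)^2$, valid for vectors $v_j$ and applied to
$\sigma$ and $\sigma'$ separately, gives $\bE F\le C\Gamma^4$.

We use Lipschitz truncation \cite{AF,Haj}: for $u\in C^1(\bY)$ and $\theta>0$, there is a
$\theta$-Lipschitz $\tilde u$ such that $E=\{u\ne\tilde u\}$ has
$\lambda(E)\le C\theta^{-4}\int|\nabla u|^4$. (One extends $u$ from the set where the maximal
function of $|\nabla u|$ is at most $c\theta$.) Since $\nabla u=\nabla\tilde u$ almost
everywhere outside $E$, H\"older's inequality gives
\[
\theta\|g\|_*\ge\int\nabla\tilde u\cdot\nabla u
\ge\int|\nabla u|^2-F^{1/2}\lambda(E)^{1/2}-\theta F^{1/4}\lambda(E)^{3/4}
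\ge\int|\nabla u|^2-C\theta^{-2}F.
\]
Take expectations, and let $\theta$ be a large constant times $\Gamma$.

(b) Fix a smooth mean-zero $\psi$ supported in $(0,1)^d$ with $\int\psi^2=1$. Take
$\varphi_j(y)=\ell^{d/2}\psi(\ell y-j)$ for $j\in\{0,\dots,\ell-1\}^d$. Then
$\|\varphi_j\|_*\le\ell^{-1}\int|\varphi_j|\le\ell^{-1-d/2}$, so $\|g_\sigma\|_*\le\Gamma$.
The supports are disjoint, which gives the value of $H$ and shows that $g$ is
$C\ell^{1+d/2}$-Lipschitz. Testing $g$ against itself,
$\bE\|g\|_*\ge c\ell^{-1-d/2}\,\bE\int g^2\ge c\ell^{-1-d/2}J=c\Gamma$.
\end{proof}

We turn these functions into kernels. Let $\xi=\lambda$, and split $\bX$ into $K=h^{-\dX}$
cubes of side $h$, where $1/h$ is an integer. Give each cube $Q$ a \emph{label}
$\sigma(Q)\in\{\pm1\}^J$. For $a>0$ and $x\in Q$, set
\[
\phi(x)=1\wedge\frac{4\operatorname{dist}(x,\partial Q)}h,\qquad
P_x(dy)=\big(1+a\phi(x)g_{\sigma(Q)}(y)\big)\,dy.
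\]

\begin{lem}\label{lem:kernel}
Suppose that
\begin{equation}\label{eq:cond}
aH\le\tfrac12,\qquad4a\Gamma\le Lh^\alpha,\qquad2^{\dX}(2a\Gamma)^s\le v.
\end{equation}
\begin{enumerate}
\item[(a)] If each label in use occupies a total volume of at least $v$, then
$(\lambda,P)\in\cC(s)$.
\item[(b)] Let at least half of the cubes receive independent uniform labels, the other
labels being fixed. If $16Ma^2h^{\dX}\le1$, then every estimator satisfies
$\bE\int\cW(P_x,\widehat P_x)\,dx\gtrsim a\Gamma$, where $\bE$ also averages over the labels.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The densities are at least $1/2$. Within one cube,
$\cW(P_x,P_z)\le a\Gamma|\phi(x)-\phi(z)|$. For points in different cubes,
$\cW(P_x,P_z)\le a\Gamma(\phi(x)+\phi(z))$, and their distances to the boundaries of their
cubes sum to at most $\|x-z\|$. In both cases,
\[
\cW(P_x,P_z)\le a\Gamma\min\{2,\,4\|x-z\|/h\}\le4a\Gamma(\|x-z\|/h)^\alpha\le L\|x-z\|^\alpha.
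\]
If $\eps\ge2a\Gamma$, then $U_\eps(x)=\bX$. Otherwise, put $u=\eps/(2a\Gamma)<1$. The set
$U_\eps(x)$ contains every $z$ that has the same label as $x$ and satisfies
$|\phi(z)-\phi(x)|\le u$. For $z$ uniform in a cube, the law of $\phi(z)$ dominates
$2^{-\dX}$ times the Lebesgue measure on $[0,1]$. Since $s\ge1$, we get
$\lambda(U_\eps(x))\ge2^{-\dX}vu\ge2^{-\dX}vu^s\ge\eps^s$.

(b) Flip one sign of one label. The $\chi^2$-divergence between the two laws of one
observation is at most $8a^2h^{\dX}$. The Kullback--Leibler divergence between the two laws
of $\cD$ is then at most $1/2$, and so is their total variation distance. Any guess of a
random sign from $\cD$ is thus wrong with probability at least $1/4$.

Draw a second labeling $\sigma'$ from the posterior, independently of $\sigma$ given $\cD$,
and let $P'$ be its kernel. It has the prior law, and each of its signs is such a guess.
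So Lemma \ref{lem:family} applies on each cube $Q$ with a random label. The pairs
$(P,\widehat P)$ and $(P',\widehat P)$ have the same law. Hence, for $x\in Q$,
\[
2\,\bE\,\cW(P_x,\widehat P_x)\ge\bE\,\cW(P_x,P'_x)\ge c\,a\Gamma\phi(x).
\]
Integrate over these cubes, using $\int_Q\phi\ge2^{-\dX}\lambda(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $\eps=\rho_M(s)$ in \eqref{eq:oracle}. By \eqref{eq:mass} and Lemma \ref{lem:R}(d),
$\Or_M(x)\lesssim\rho_M(s)$. The upper bounds now follow from Theorem \ref{thm:main}(i),(iii)
and $\cW\le1$.

The integrated risk is the smallest of the three risks, so three lower bounds suffice.
In each of them, $c_1$ is a sufficiently small constant and $M$ is large.

\emph{The term $\rho=\rho_M(s)$, for the integrated risk.} Let
$1/h=\lceil\rho^{-s/\dX}\rceil$, $m=Mh^{\dX}\sim M\rho^s$ and $a=c_1m^{-1/2}$. Note that
$\ln m\sim\ln M$. Make all labels random, and take $v=h^{\dX}\sim\rho^s$. For $d\le2$, use
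family (a) with $\ell=\lfloor m^{1/4}\rfloor$. For $d\ge3$, use family (b) with
$\ell=\lfloor m^{1/d}\rfloor$. In both cases $aH\lesssim c_1$ and
$a\Gamma\sim c_1(\gamma_M/m)^{1/\bar d}\sim c_1\rho$. Also $h^\alpha\sim\rho^{s/D}\ge\rho$.
Thus \eqref{eq:cond} holds, and Lemma \ref{lem:kernel} gives a risk $\gtrsim\rho$.

\emph{The term $\rho=(\kappa_M/M)^{1/(D+2)}$, for the integrated risk.} Let
$1/h=\lceil\rho^{-1/\alpha}\rceil$ and $a=c_1(Mh^{\dX})^{-1/2}\sim c_1\rho/\sqrt{\kappa_M}$.
Use family (a) with the largest $\ell$ such that $2^J\le\rho^{-1/2}$. Then $J\sim\ln M$, so
$a\Gamma\sim c_1\rho$ and $aH\to0$. Moreover $K\ge1/\rho\ge2^{J+1}$. Assign each of the $2^J$
labels to $\lfloor K2^{-J-1}\rfloor$ fixed cubes, and give random labels to the remaining
cubes, of which there are at least $K/2$. Every label occupies a volume of at least
$v=2^{-J-2}\ge\sqrt\rho/4$. Thus \eqref{eq:cond} holds, and Lemma \ref{lem:kernel} gives a
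risk $\gtrsim\rho$.

\emph{The term $\rho=(\ln M/M)^{1/(D+2)}$, for the risk in \eqref{eq:mm2}.} Let
$1/h=\lceil\rho^{-1/\alpha}\rceil$ and $a=c_1\rho$, and use family (a) with $\ell=1$. Give
the label $+1$ to $\lfloor K/2\rfloor$ fixed cubes and to one further cube, and the label
$-1$ to all others. This defines $\lceil K/2\rceil$ kernels. They lie in $\cC(s)$ by Lemma
\ref{lem:kernel}(a) with $v=1/4$. Any two of them satisfy
$\sup_x\cW(P_x,P'_x)\gtrsim\rho$, and the Kullback--Leibler divergence between their laws of
$\cD$ is at most $16Ma^2h^{\dX}\le16c_1^2\ln M$. Since $\ln K\gtrsim\ln M$, Fano's inequality
shows that every test among them errs with average probability at least $1/2$. The risk is
therefore $\gtrsim\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\label{sec:pffree}
\begin{proof}
Let $r(z)\in[0,1]$ be the least radius with $\xi(B(z,r(z)))\ge40k/M$. It is a $1$-Lipschitz
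function of $z$. For $h\in(0,1]$, cover $\bX$ by at most $(2/h)^{\dX}$ cubes of side at most
$h$. Any such cube that meets $\{r>h\}$ has mass below $40k/M$. Hence
$\xi\{r>h\}\lesssim h^{-\dX}k/M$ and, since $D>1$,
\[
\int r^\alpha\,d\xi\lesssim\int_0^1\min\{1,\,t^{-D}k/M\}\,dt\lesssim(k/M)^{1/D}.
\]
Put $\eps=\rho_M(s)$. Partition $\bX$ into $K\le A\eps^{-s}$ Borel sets $E_i$, on each of
which the laws $P_x$ are within $2\eps$ of one another. For $x\in E_i$, let
$U^x=\{z\in E_i:r(z)\le r(x)\}$ and $u(x)=\xi(U^x)$. Apply Theorem \ref{thm:gen} to $U^x$ and
$r(x)$, and use Lemma \ref{lem:R}(d):
\[
\bE\,\cW(P_x,\widehat P^k_x)\lesssim\eps+r(x)^\alpha
+\Big(\frac{\gamma_M}{Mu(x)}\Big)^{1/\bar d}+\sqrt{\frac{\kappa_M}k}.
\]
On $E_i$, $u(x)$ is the distribution function of $r$ under $\xi|_{E_i}$, evaluated at $r(x)$.
Thus $\xi(E_i\cap\{u\le t\})\le t$, and so $\xi\{Ku\le t\}\le t$, for all $t\ge0$. It follows
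that $\int u^{-1/\bar d}\,d\xi\le2K^{1/\bar d}$. Integrate the last display and note that
$(\gamma_MK/M)^{1/\bar d}\lesssim\eps$. The choice \eqref{eq:k} completes the proof.
\end{proof}

\section{Weakness and potential improvement}\label{sec:weak}

\textbf{Computation.} Definition \ref{def:est} maintains weights on $2^N-1$ candidates. The
results describe what is statistically possible. We do not know whether a polynomial-time
estimator satisfies \eqref{eq:intro}.

\textbf{Size of the gain.} For $s<D$, the gain over the worst-case rate is polynomial when
$\dY\ge3$ and logarithmic when $\dY=2$. When $\dY=1$ or $s=D$, there is no gain in the
minimax rate, and Theorem \ref{thm:minimax} shows that none is possible.

\textbf{Other losses.} Our comparisons rely on the dual form of the $1$-Wasserstein distance.
Wasserstein distances of higher order would need a different test.

\end{document}
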